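# Nonlinear programming and minimax optimization at the unconstrained rates by successive linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the largest of $m$ nonconvex functions of $n$ variables which have bounded first and second derivatives and Lipschitz continuous Hessians. A method is given which finds a point where the linearized reduction over the unit ball is at most $\varepsilon$, using $O(\varepsilon^{-3/2})$ evaluations of the functions, gradients and Hessians. This bound is optimal and is independent of $n$ and $m$. The only subproblems are linear programs and symmetric eigenvalue problems. For fixed derivative bounds, their number per evaluation is polynomial in $n$, $m$ and $\log(1/\varepsilon)$. No linear independence assumption is made. A first derivative version needs $O(\varepsilon^{-7/4}\log^2(1/\varepsilon))$ evaluations, with a constant that is polynomial in $m$ and independent of $n$. The same orders hold for the $l_1$ exact penalty function, and for finding either an approximate Fritz John point of a nonlinear program or an approximate critical point of its constraint violation.

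*Key words:* Nonlinear programming, nonsmooth optimization, worst case complexity, successive linear programming, Maratos effect, bordered Hessian.

## 1. Introduction

This paper concerns the amount of work needed to find an approximate stationary point of the nonlinear programming (NLP) problem

$$\text{minimize } f(x),\quad x\in\mathbb R^n,\qquad\text{subject to } c_i(x)=0,\ i\in E,\quad c_i(x)\le 0,\ i\in I. \tag{1.1}$$

Fletcher and Sainz de la Maza (1989) propose that the QP subproblems of the SQP method be replaced by LP subproblems together with a Newton-like step. They prove global convergence without linear independence assumptions, and rapid local convergence when such assumptions hold. We ask whether anything is lost *globally* by using only subproblems of this simple kind, and show that the exponent of $\varepsilon$ in the worst case bound need not suffer.

The theory is set out for the minimax problem

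$$\text{minimize}\quad \phi(x)=\max_{1\le i\le m}f_i(x). \tag{1.2}$$

This includes every composite function $f+h(c)$ with $h$ polyhedral and convex. The $l_1$ penalty function, for which $m$ would be exponentially large, is treated separately in Section 5.

Norms are Euclidean or spectral, and $\Lambda$ is the unit simplex in $\mathbb R^m$. For $\lambda\in\Lambda$ let

$$\chi(x,\lambda)=\sum_i\lambda_i(\phi(x)-f_i(x))+\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|. \tag{1.3}$$

By the minimax theorem, $\min_\lambda\chi(x,\lambda)$ is the *linearized reduction*

$$\Delta l(x)=\phi(x)-\min_{\|s\|\le1}\max_i\big(f_i(x)+\nabla f_i(x)^Ts\big).$$

We call $x$ *$\varepsilon$-critical* if $\Delta l(x)\le\varepsilon$. The following *standard conditions* are assumed, with known constants $L$ and $M$:

$$\|\nabla f_i\|\le \tfrac12L,\qquad \|\nabla^2f_i\|\le\tfrac12L,\qquad \nabla^2f_i\text{ is $M$-Lipschitz},\qquad 0<\varepsilon\le M\le L. \tag{1.4}$$

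When $m=1$, cubic regularization needs $O(\varepsilon^{-3/2})$ evaluations (Nesterov and Polyak, 2006), and this is best possible (Carmon et al., 2020). With first derivatives only, $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ evaluations suffice (Carmon et al., 2017).

For general $m$ the position has been less satisfactory. Successive linearization needs $O(\varepsilon^{-2})$ evaluations (Cartis, Gould and Toint, 2011). The order $\varepsilon^{-3/2}$ is attained by approximately minimizing a regularized maximum of nonconvex quadratics at each iteration (Cartis, Gould and Toint, 2022; see also Nabou and Necoara, 2024). These bounds do not count the cost of that subproblem, which is not known to be solvable in polynomial time. Indeed, finding an accurate KT point of a box constrained QP is already CLS-complete (Fearnley et al., 2024).

With tractable subproblems, the order $\varepsilon^{-3/2}$ is known in special cases, such as linear constraints (Haeser, Liu and Ye, 2019) and equality constraints with independent gradients (Dimou and O'Neill, 2026). For general nonconvex constraints, the best bound that we know is that of Hinder and Ye (2024). They find an approximate Fritz John point by solving $O(\varepsilon^{-7/4})$ trust region subproblems.

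We prove two results under (1.4), for $\phi$ bounded below.

* Theorem 3.1 attains the optimal $O(\varepsilon^{-3/2})$ evaluation bound using only LPs and symmetric eigenvalue problems. The number of these per evaluation is polynomial in $n$, $m$, $L/M$ and $\log(L/\varepsilon)$.
* Theorem 4.1 attains $O(\varepsilon^{-7/4}\log^2(1/\varepsilon))$ evaluations using first derivatives only. The constant is polynomial in $m$ and independent of $n$.

Throughout, arithmetic is exact and the LPs and eigenvalue problems are solved exactly.

The obstacle is a global form of the Maratos effect. To obtain the order $\varepsilon^{-3/2}$, steps of length about $\varepsilon^{1/2}$ must reduce a merit function by about $\varepsilon^{3/2}$. Such a step changes the individual $f_i$ by second order terms of size $\varepsilon$, even if the Lagrangian has no curvature along it. The vertical step of Coleman and Conn (1982) removes these terms, but it needs independent gradients.

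We do not remove these terms. Instead we carry a small positive semi-definite matrix $X$, add $\frac12\langle\nabla^2f_i,X\rangle$ to each $f_i$ in the merit function, and offset a step $s$ by subtracting $ss^T$ from $X$. The lifting is that of Shor (1987), and two further features make it effective here. First, $X$ is bounded in the *spectral* norm, so that negative curvature in one direction does not use up the room needed in another. Second, each Hessian is *bordered* by the corresponding gradient, so that a failure to make progress yields a Newton-like step which also preserves complementarity.

Section 2 describes the subproblems and shows that they give either a Newton-like step to a critical point or a fixed reduction. Section 3 proves the bound with second derivatives, and Section 4 the bound with first derivatives. Section 5 applies the results to the $l_1$ penalty function and to (1.1).

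We end this section with a polyhedral approximation to the max function. Define

$$\delta=\varepsilon/16,\quad b=\lceil\log_2(L/\delta)\rceil,\quad \zeta=2^{-b},\quad \mu=\frac{\delta}{m(b+1)},\quad \kappa=\frac{16\delta}{\mu}, \tag{1.5}$$

so that $\delta/(2L)<\zeta\le\delta/L$. Let $\omega(t)$, $t\ge1$, be the piecewise linear interpolant of $\log_2t$ at $1,2,4,\dots$. It is concave and satisfies $\omega(2t)=\omega(t)+1$. For $\lambda\ge0$ and $v\in\mathbb R^m$ let

$$w(\lambda)=\mu\sum_i\omega(1+\lambda_i/\zeta),\qquad \psi(v)=\max_{\lambda\in\Lambda}\{\lambda^Tv+w(\lambda)\}. \tag{1.6}$$

On $\Lambda$ we have $0\le w\le\delta$, and hence

$$\max_iv_i\le\psi(v)\le\max_iv_i+\delta. \tag{1.7}$$

Also, if no component of $v$ increases by more than $\alpha$, then neither does $\psi(v)$.

**Lemma 1.1.** *For each $v$ there is a number $t\le\psi(v)$ with the following property. If $\lambda\in\Lambda$ and $\lambda^Tv+w(\lambda)\ge\psi(v)-\frac12\mu$, then $(\lambda_i+\zeta)(t-v_i)\ge\frac12\mu$ for all $i$.*

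**Proof.** Let $t$ be a Lagrange multiplier for the constraint $\sum_j\lambda_j=1$ in (1.6). Then

$$\psi(v)\ge t+\sum_j\lambda'_j(v_j-t)+w(\lambda')\qquad\text{for all }\lambda'\ge0.$$

The choice $\lambda'=0$ gives $t\le\psi(v)$. The choice $\lambda'=\lambda+(\lambda_i+\zeta)e_i$ has $w(\lambda')=w(\lambda)+\mu$. It gives

$$\psi(v)\ge\lambda^Tv+w(\lambda)+\mu-(\lambda_i+\zeta)(t-v_i),$$

and the result follows. □

## 2. The subproblems

In this section $q_1,\dots,q_m$ are fixed quadratic functions with Hessians $B_i$, and $q=\max_iq_i$. The current point is $y$, and $a_i=\nabla q_i(y)$. We assume that $\|a_i\|\le L$ and $\|B_i\|\le L$.

Let $N=n+m$. Let $r\ge1$ be an integer and $\theta\ge1$, and let the radius $\rho>0$ satisfy

$$16\kappa\theta\rho\le1,\qquad (r+1+4\kappa)L\theta^2\rho^2\le\delta. \tag{2.1}$$

On a first reading one may take $r=N$ and $\theta=1$. Put

$$\gamma=\delta/(\theta\rho),\qquad \sigma=\gamma\rho^2=\delta\rho/\theta.$$

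It follows from (2.1) and (1.5) that

$$\sigma\le\tfrac12\mu,\qquad \kappa L\rho^3\le\sigma/(4\theta). \tag{2.2}$$

Vectors in $\mathbb R^N$ are written $z=(s,\nu)$, with $s\in\mathbb R^n$ and $\nu\in\mathbb R^m$. The *bordered Hessians* are the $N\times N$ matrices

$$K_i=\begin{bmatrix}B_i&\kappa a_ie_i^T\\ \kappa e_ia_i^T&0\end{bmatrix}.$$

A pair $(z,Y)$ is *admissible* if

$$zz^T\preceq Y\preceq\rho^2I,\qquad \operatorname{tr}Y\le(r+1)\rho^2.$$

Admissible pairs form a convex set. They satisfy $\|z\|\le\rho$ and, with the trace inner product,

$$|\tfrac12\langle K_i,Y\rangle|\le\tfrac12(r+1)L\rho^2+\kappa L\rho^2\le\tfrac12\delta. \tag{2.3}$$

Define the predicted values

$$v_i(z,Y)=q_i(y)+a_i^Ts+\kappa\rho|a_i^Ts|+\tfrac12\langle K_i,Y\rangle. \tag{2.4}$$

The state of the method is a pair $(y,X)$ with $(0,X)$ admissible. The *merit function* is

$$\Psi(y,X)=\psi(v(0,X)).$$

By (1.7) and (2.3),

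$$q(y)-\tfrac12\delta\le\Psi(y,X)\le q(y)+\tfrac32\delta. \tag{2.5}$$

The first lemma shows that this merit function is predicted to third order.

**Lemma 2.1** (Actual reduction). *If $(z,Y)$ is admissible then*

$$\Psi(y+s,Y-zz^T)\le\psi(v(z,Y))+\kappa L\rho^3.$$

**Proof.** Let $X'=Y-zz^T$, so that $(0,X')$ is admissible. Since $\frac12z^TK_iz=\frac12s^TB_is+\kappa\nu_ia_i^Ts$ and $|\nu_i|\le\rho$,

$$q_i(y+s)+\tfrac12\langle K_i,X'\rangle=q_i(y)+(1-\kappa\nu_i)a_i^Ts+\tfrac12\langle K_i,Y\rangle\le v_i(z,Y).$$

At the new point, $a_i$ is replaced in $K_i$ by $a_i+B_is$. This changes $\frac12\langle K_i,X'\rangle$ by $\kappa(B_is,0)^TX'(0,e_i)$, which is at most $\kappa L\rho^3$. □

Next we express $\psi(v(z,Y))$ in terms of multipliers. Let $U$ be the set of $u=(\lambda,\eta)$ such that

$$\lambda\in\Lambda,\qquad |\eta_i|\le\kappa\rho\lambda_i,\qquad \lambda_i=0\ \text{ if }\ q_i(y)<q(y)-4L.$$

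This is a simplex of dimension at most $2m-1$, with vertices of the form $(e_i,\pm\kappa\rho e_i)$. For $u\in U$ write

$$g=\Big(\sum_i(\lambda_i+\eta_i)a_i,\ 0\Big),\qquad K=\sum_i\lambda_iK_i,$$

$$\ell(u;z,Y)=w(\lambda)+\sum_i\lambda_iq_i(y)+g^Tz+\tfrac12\langle K,Y\rangle.$$

The function $\ell$ is concave and polyhedral in $u$, and affine in $(z,Y)$. For admissible pairs,

$$\max_{u\in U}\ell(u;z,Y)=\psi(v(z,Y)),\qquad \min_{u\in U}\ell(u;z,Y)\ge\Psi(y,X)-6L. \tag{2.6}$$

To verify this, note that the last three terms of (2.4) have absolute values summing to at most $L$. An index excluded from $U$ therefore has $v_i<\max_jv_j-2L$. The slopes of the terms of $w$ lie in $[0,\mu/\zeta]\subset[0,2L]$, so such an index has zero weight at the maximum in (1.6). This gives the equation. The inequality follows from $\ell\ge q(y)-5L$ and (2.5).

A *Newton-like step* at $u$ is a vector $\hat z=(\hat s,\hat\nu)$ such that

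$$\|\hat z\|\le\theta\rho,\qquad \|g+K\hat z\|\le4\delta. \tag{2.7}$$

**Lemma 2.2** (Newton-like step). *Let $\Psi=\Psi(y,X)$. Suppose that $u\in U$ satisfies $\ell(u;0,X)\ge\Psi-\sigma$, and that (2.7) holds. Put $\hat x=y+\hat s$, and let $\hat\lambda\in\Lambda$ be proportional to the vector with components $\lambda'_i=\lambda_i+\eta_i+\kappa\lambda_i\hat\nu_i$. Then*

$$\Big\|\sum_i\hat\lambda_i\nabla q_i(\hat x)\Big\|\le6\delta,\qquad \sum_i\hat\lambda_i(q(\hat x)-q_i(\hat x))\le6\delta,\qquad q(\hat x)\le\Psi+\delta.$$

**Proof.** We have $|\lambda_i'-\lambda_i|\le2\kappa\theta\rho\lambda_i\le\lambda_i/8$. Hence $\lambda'\ge0$, $\sum_i\lambda_i'\ge\frac78$ and $\hat\lambda\le\frac97\lambda$.

The vector $\sum_i\lambda_i'\nabla q_i(\hat x)$ is the sum of the first block of $g+K\hat z$ and the vector $\sum_i(\lambda_i'-\lambda_i)B_i\hat s$. Its norm is therefore at most $4\delta+2\kappa L\theta^2\rho^2\le\frac92\delta$. This gives the first inequality.

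The second block of $g+K\hat z$ has components $\kappa\lambda_ia_i^T\hat s$. Thus

$$\lambda_i|a_i^T\hat s|\le4\delta/\kappa=\tfrac14\mu,\qquad \zeta|a_i^T\hat s|\le\delta\theta\rho\le\tfrac14\mu. \tag{2.8}$$

Let $v=v(0,X)$. Since $\ell(u;0,X)=\lambda^Tv+w(\lambda)$ and $\sigma\le\frac12\mu$, Lemma 1.1 applies. With (2.8) it gives

$$v_i+a_i^T\hat s\le t\le\Psi\qquad\text{for every } i.$$

By (2.3) and $L\|\hat s\|^2\le\delta$, we also have $|q_i(\hat x)-v_i-a_i^T\hat s|\le\delta$. This proves the third inequality. Finally, using (2.8) again,

$$\sum_i\lambda_iq_i(\hat x)\ge(\Psi-\sigma-w(\lambda))-\tfrac14m\mu-\delta\ge\Psi-3\delta.$$

Hence $\sum_i\lambda_i(q(\hat x)-q_i(\hat x))\le4\delta$. The terms are non-negative, so the second inequality follows from $\hat\lambda\le\frac97\lambda$. □

An *improving pair* at $u$ is an admissible pair with $\operatorname{rank}Y\le r+1$ and

$$\ell(u;z,Y)-\ell(u;0,X)=g^Tz+\tfrac12\langle K,Y-X\rangle\le-\sigma. \tag{2.9}$$

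The next lemma is where the spectral bound on $X$ is exploited.

**Lemma 2.3** (Alternative). *Suppose that $\operatorname{rank}X\le r$. Let $V$ be a subspace containing $g$ and the range of $X$, and let $T$ be the compression of $K$ to $V$. From the spectral decomposition of $T$ one obtains either an improving pair, or a vector $z\in V$ such that*

$$\|z\|\le\rho,\qquad\|g+Tz\|\le4\gamma\rho. \tag{2.10}$$

*In the latter case $T$ has at most $r$ eigenvalues below $-2\gamma$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto eigenvectors for the $r$ most negative eigenvalues of $T$, or for all the negative eigenvalues if there are fewer than $r$. In an eigenvector basis, the diagonal elements of $X$ lie in $[0,\rho^2]$ and sum to at most $r\rho^2$. Therefore

$$\langle K,X\rangle\ge\rho^2\langle K,\Pi\rangle.$$

Let $V'=V\cap\ker\Pi$, and take the first of the following cases that applies.

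(a) There is a unit eigenvector $e\in V'$ with eigenvalue below $-2\gamma$. Then $(0,\rho^2\Pi+\rho^2ee^T)$ is improving.

(b) $\|\Pi g\|\ge\gamma\rho$. Then $(-\rho\Pi g/\|\Pi g\|,\ \rho^2\Pi)$ is improving.

If neither applies, then $H=T+3\gamma I$ is positive definite on $V'$. Let $z'\in V'$ solve $Hz'=-(I-\Pi)g$.

(c) $\|z'\|>\rho$. Put $z=\alpha z'$, where $\alpha=\rho/\|z'\|<1$. Then

$$g^Tz+\tfrac12z^TKz=(\tfrac12\alpha^2-\alpha)z'^THz'-\tfrac32\gamma\rho^2\le-\sigma.$$

Since $\Pi z=0$, the pair $(z,\rho^2\Pi+zz^T)$ is admissible, and it is improving.

(d) $\|z'\|\le\rho$. Then $g+Tz'=\Pi g-3\gamma z'$, so $z'$ satisfies (2.10). The statement about eigenvalues holds because (a) failed. □

By a *test* we mean a procedure which, given $u$, returns either a Newton-like step or an improving pair. Lemma 2.3 with $V=\mathbb R^N$ is a test.

An improving pair is only known to be useful for one multiplier. We therefore collect several pairs by the ellipsoid method and combine them by an LP, in the manner of Grötschel, Lovász and Schrijver (1988). Let $\Psi=\Psi(y,X)$, $d=\dim U$ and $\alpha=\sigma/(12L)$. A *minor iteration* is as follows.

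1. Start a list of pairs with $(0,X)$. Let $\mathcal E$ be the smallest ellipsoid containing $U$ in its affine hull.
2. While $\operatorname{vol}\mathcal E\ge\alpha^d\operatorname{vol}U$, let $u$ be the centre of $\mathcal E$, and update $\mathcal E$ by a central cut chosen as follows.
   * If $u\notin U$, use a violated constraint of $U$.
   * If $u\in U$ and $\ell(u;0,X)\le\Psi-\sigma$, use a supergradient of $\ell(\cdot\,;0,X)$.
   * Otherwise apply the test. If it returns a Newton-like step, **stop** with $(\hat x,\hat\lambda)$ from Lemma 2.2. If it returns an improving pair $(z,Y)$, add this to the list and use a supergradient of $\ell(\cdot\,;z,Y)$.

   If a supergradient vanishes on the affine hull of $U$, go to step 3.
3. With $(z^j,Y^j)$ denoting the listed pairs, solve the LP
$$\underset{u\in U,\ \tau}{\text{maximize}}\ \ \tau\qquad\text{subject to}\quad\tau\le\ell(u;z^j,Y^j)\ \text{ for all } j. \tag{2.11}$$
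Let $(z,Y)$ be the convex combination of the pairs whose weights are the multipliers of these constraints.
4. Replace $(y,X)$ by $(y+s,\ Y-zz^T)$.

Problem (2.11) becomes an LP when one variable and $b+1$ inequalities are introduced for each term of $w$.

**Theorem 2.1** (Minor iteration). *Suppose that (2.1) holds. A minor iteration makes $O(m^2\log(mL/\sigma))$ cuts and solves at most one LP. It either stops with the conclusions of Lemma 2.2, or moves $y$ by at most $\rho$ and reduces $\Psi$ by at least $\frac14\sigma$.*

**Proof.** Since $U$ is a simplex, initially $\operatorname{vol}\mathcal E\le d^d\operatorname{vol}U$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$, which bounds the number of cuts. The test is only applied when $\ell(u;0,X)>\Psi-\sigma$, so Lemma 2.2 is valid if the iteration stops.

Otherwise let $F(u)=\min_j\ell(u;z^j,Y^j)$. We claim that $\max_UF\le\Psi-\frac12\sigma$. At each centre in $U$, the pair used for the cut has $\ell\le\Psi-\sigma$, by (2.6) and (2.9). If a supergradient vanishes, the claim follows at once. If not, no cut has removed a point of $U$ at which $F>\Psi-\sigma$.

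Suppose that $F(u^*)>\Psi-\frac12\sigma$ for some $u^*\in U$. By concavity and (2.6),

$$F>\Psi-\tfrac12\sigma-6L\alpha=\Psi-\sigma\qquad\text{on }(1-\alpha)u^*+\alpha U.$$

This set has volume $\alpha^d\operatorname{vol}U$ and lies in the final ellipsoid, which is a contradiction. The claim is proved.

Since $\ell$ is affine in $(z,Y)$, LP duality and (2.6) give

$$\psi(v(z,Y))=\max_UF\le\Psi-\tfrac12\sigma.$$

Lemma 2.1 and (2.2) complete the proof. □

## 3. Global properties

At the start of major iteration $k$ we have a point $y=x^{(k)}$ and a matrix $X$, with $X=0$ when $k=0$. The models are

$$q_i(x^{(k)}+s)=f_i(x^{(k)})+\nabla f_i(x^{(k)})^Ts+\tfrac12s^TB_is.$$

They are used within a fixed distance $R$ of $x^{(k)}$. We assume that

$$\|B_i-\nabla^2f_i(x^{(k)})\|\le MR,\qquad 24MR^2\le\delta. \tag{3.1}$$

In particular $R\le1/16$. By Taylor's theorem, within distance $R$ of $x^{(k)}$,

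$$|f_i-q_i|\le MR^3,\qquad\|\nabla f_i-\nabla q_i\|\le2MR^2. \tag{3.2}$$

Together with (1.4), these bounds give $\|a_i\|\le L$ and $\|B_i\|\le L$, as Section 2 requires. The matrix $X$ is retained when the models are changed.

**Lemma 3.1** (Change of model). *Suppose that (2.1) and (3.1) hold, and that $\rho\le R$.*

*(a) If $\|x^{(k+1)}-x^{(k)}\|\le R$ and $\operatorname{tr}X\le R^2$, then changing to the models at $x^{(k+1)}$ increases $\Psi(x^{(k+1)},X)$ by at most $3MR^3$.*

*(b) If a minor iteration stops with $\|\hat x-x^{(k)}\|\le R$, then $\chi(\hat x,\hat\lambda)\le\varepsilon$ and $\phi(\hat x)\le\Psi+2\delta$.*

**Proof.** (a) The quantities $q_i(x^{(k+1)})$, $a_i$ and $B_i$ change by at most $MR^3$, $2MR^2$ and $3MR$ respectively. Since $\kappa\rho^2\le R/16$, the change in $v_i(0,X)$ is at most

$$MR^3+\tfrac32MR\operatorname{tr}X+2\kappa\rho^2MR^2\le3MR^3.$$

(b) By Lemma 2.2 and (3.2), $\chi(\hat x,\hat\lambda)\le12\delta+2MR^2+2MR^3\le13\delta$, and $\phi(\hat x)\le\Psi+\delta+MR^3$. □

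The *second derivative method* uses

$$B_i=\nabla^2f_i(x^{(k)}),\qquad r=N,\qquad\theta=1,\qquad R=\Big(\frac{\delta}{24M}\Big)^{1/2},\qquad\rho=R/J,$$

where $J$ is the least integer such that

$$J\ge16\kappa R,\qquad J^2\ge(N+1+4\kappa)L/M. \tag{3.3}$$

Then (2.1) and (3.1) hold. A major iteration consists of $J$ minor iterations, with Lemma 2.3 for $V=\mathbb R^N$ as the test. The final point $y$ becomes $x^{(k+1)}$. The method terminates when a minor iteration stops.

**Theorem 3.1** (Optimal rate). *Assume (1.4), and let $D=\phi(x^{(0)})-\inf\phi$ be finite. The second derivative method terminates with $\chi(\hat x,\hat\lambda)\le\varepsilon$ and $\phi(\hat x)\le\phi(x^{(0)})+\varepsilon$. It evaluates the functions, gradients and Hessians at no more than*

$$2600\,(D+\varepsilon)\,M^{1/2}\,\varepsilon^{-3/2} \tag{3.4}$$

*points. For each evaluation it performs at most $J$ minor iterations, where*

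$$J=O\Big(\kappa+\sqrt{(n+\kappa)L/M}\Big),\qquad\kappa=O(m\log(2L/\varepsilon)).$$

*Each minor iteration solves at most one LP of polynomial size and $O(m^2\log(2nmL/\varepsilon))$ symmetric eigenvalue problems of order $n+m$. Its remaining arithmetic is polynomial in $n$, $m$ and $\log(L/\varepsilon)$.*

**Proof.** Every point generated in major iteration $k$, including $\hat x$, is within $J\rho=R$ of $x^{(k)}$. Also $\operatorname{tr}X\le N\rho^2\le R^2$. Thus Lemma 3.1 applies.

By Theorem 2.1, a completed major iteration reduces $\Psi$ by at least $J\sigma/4=\delta R/4$. The change of model increases it by at most $3MR^3\le\delta R/8$. Initially $X=0$, so $\Psi\le\phi(x^{(0)})+\delta$. It follows from (2.5) that

$$\phi(x^{(k)})\le\phi(x^{(0)})+\tfrac32\delta-k\delta R/8. \tag{3.5}$$

Hence the number of evaluations is at most $1+(8D+12\delta)/(\delta R)$. Since $1/R=(384M/\varepsilon)^{1/2}$ and $\varepsilon\le M$, this is bounded by (3.4).

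The statements about $\hat x$ follow from Lemma 3.1(b), because $\Psi$ never exceeds its initial value. The bounds on the work follow from (3.3) and Theorem 2.1, because $L/\sigma$ is bounded by a polynomial in $n$, $m$ and $L/\varepsilon$. □

When $m=1$ we have $\Delta l=\|\nabla f_1\|$. In this case Carmon et al. (2020) show that, in sufficiently high dimension, every deterministic method needs at least a constant multiple of $DM^{1/2}\varepsilon^{-3/2}$ evaluations in the worst case. Their example satisfies (1.4) for some finite $L$, and (3.4) does not involve $L$ or $n$. Thus (3.4) is optimal up to an absolute constant when $D\ge\varepsilon$.

## 4. A first derivative method

We now dispense with second derivatives and with eigenvalue problems of order $n$. The test is carried out in a Krylov subspace, and the rank of $X$ is kept at most $m$. Take

$$r=m,\qquad A=500m,\qquad\theta=7A^2,\qquad R=\frac{(\delta/L)^{1/2}}{16\kappa\theta},\qquad\rho=R/\theta. \tag{4.1}$$

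Since $\kappa\ge m+1$ and $M\le L$, conditions (2.1) hold, and so does

$$48\theta^2MR^2\le\delta. \tag{4.2}$$

Let $\Gamma=(1+\kappa)L+\gamma$, which is a bound on $\|K\|$. Let

$$j=\lceil(\Gamma/\gamma)^{1/2}\rceil+1.$$

Because $\gamma=\delta/R$, we have $j=O((L/\varepsilon)^{1/4})$.

The next proof annihilates a few outlying eigenvalues by extra polynomial factors. This device is familiar from the analysis of conjugate gradients (Axelsson and Lindskog, 1986).

**Lemma 4.1** (Krylov test). *Suppose that $\operatorname{rank}X\le m$, and let*

$$V=\operatorname{range}X+\operatorname{span}\{g,Kg,\dots,K^{(m+1)j}g\}.$$

*If Lemma 2.3 does not give an improving pair, then a Newton-like step can be computed from the spectral decomposition of $T$.*

**Proof.** By (2.10) we can write $g=-Tz+e$, where $\|z\|\le\rho$ and $\|e\|\le4\gamma\rho$. We construct a polynomial $p$, of degree at most $(m+1)j$ and with $p(0)=1$, such that on the spectrum of $T$

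$$|p(t)|\le2A,\qquad|tp(t)|\le6A^2\gamma,\qquad|\tilde p(t)|\le A^2/\gamma. \tag{4.3}$$

Here $\tilde p$ is the polynomial $(1-p(t))/t$.

Given such a $p$, put $\hat z=-\tilde p(T)g=(I-p(T))z-\tilde p(T)e$. Then

$$\|\hat z\|\le(1+2A+4A^2)\rho\le\theta\rho.$$

Since $K^lg=T^lg$ for $l\le(m+1)j$, we have $g+K\hat z=p(T)g$. The norm of this vector is at most $(6A^2+8A)\gamma\rho\le\theta\gamma\rho=\delta$. Thus (2.7) holds.

To construct $p$, define the Fejér polynomial $F$, of degree $j-1$, by

$$F(\Gamma\sin^2\beta)=\frac{\sin^2j\beta}{j^2\sin^2\beta}.$$

On $[0,\Gamma]$ it satisfies $0\le F\le1$ and $tF(t)\le\Gamma/j^2\le\gamma$. All its roots $t_l$ lie in $(0,\Gamma]$, so $F(t)=\prod_l(1-t/t_l)$. Moreover

$$c:=\sum_l\frac1{t_l}=-F'(0)=\frac{j^2-1}{3\Gamma}\in\Big[\frac1{3\gamma},\frac3\gamma\Big].$$

The product form gives

$$1-F(t)\le ct\quad(0\le t\le\Gamma),\qquad 1+c|t|\le F(t)\le e^{c|t|}\quad(t\le0). \tag{4.4}$$

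Let $\mathcal O$ be the set of eigenvalues $\tau$ of $T$ with $F(\tau)>A$. Since $F\le e^6<A$ on $[-2\gamma,\Gamma]$, these eigenvalues lie below $-2\gamma$. By Lemma 2.3 there are at most $m$ of them. Define

$$p(t)=P(F(t)),\qquad P(\xi)=\xi\prod_{\tau\in\mathcal O}\frac{F(\tau)-\xi}{F(\tau)-1}.$$

Then $p(0)=P(1)=1$, and the degree of $p$ is as required. On $\mathcal O$ we have $p=0$ and $|\tilde p|\le1/(2\gamma)$, so (4.3) holds there.

Now consider any $t\le\Gamma$ with $F(t)\le A$. For $0\le\xi\le A$, each factor in the product lies in $[0,A/(A-1)]$, so any product of these factors is at most 2. Hence

$$0\le P(\xi)\le2\xi,\qquad|P'(\xi)|\le2+2mA/(A-1)\le5m.$$

The first bound in (4.3) follows.

For the second bound, if $t\ge0$ then $tp(t)\le2\gamma$. If $t<0$, then (4.4) gives $|t|\le A/c\le3A\gamma$, and so $|tp(t)|\le6A^2\gamma$.

For the third bound, note that $F-1\le F\log F\le Ac|t|$ when $t<0$. With (4.4), this shows that $|1-F(t)|\le Ac|t|$ for either sign of $t$. Therefore $|\tilde p(t)|\le5mAc\le A^2/\gamma$. □

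**Lemma 4.2** (Rank reduction). *Suppose that $\operatorname{rank}X\le m$ at the start of a minor iteration which does not stop. Its step can be modified so that $\operatorname{rank}X\le m$ at the end, $y$ moves by at most $R$, and $\Psi$ is reduced by at least $\frac18\sigma$.*

**Proof.** The vector $v(z,Y)$ depends on $(z,Y)$ only through the $2m$ linear functions $a_i^Ts$ and $\langle K_i,Y\rangle$. By Carathéodory's theorem, the combination in step 3 may be replaced by one which involves at most $2m+1$ listed pairs and has the same $v(z,Y)$. After step 4 we then have

$$\operatorname{rank}X\le(2m+1)(m+1)\le6m^2.$$

While $\operatorname{rank}X>m$, proceed as follows. Choose a nonzero $z=(s,\nu)$ in the range of $X$ such that $\nabla q_i(y)^Ts=0$ for all $i$. Scale it so that $z^TX^+z=1$, where $X^+$ is the pseudo-inverse. Then $X-zz^T$ is positive semi-definite and has smaller rank than $X$. Replace $(y,X)$ by $(y+s,X-zz^T)$.

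In each such move the pair $(z,X)$ is admissible, and $v(z,X)=v(0,X)$. By Lemma 2.1 and (2.2), the move increases $\Psi$ by at most $\sigma/(4\theta)$. There are fewer than $6m^2$ moves, so the total increase is at most $\sigma/8$. The total displacement, including step 4, is at most $(6m^2+1)\rho\le R$. □

The *first derivative method* uses (4.1). Each major iteration is a single minor iteration, with the test of Lemma 4.1 and the modification of Lemma 4.2.

The matrices $B_i$ now enter only through their products with vectors, and these are supplied by differences. During major iteration $k$, keep an orthonormal basis $d_1,d_2,\dots$ for the vectors whose products have been requested. When $d_l$ is added, calculate for all $i$

$$h_{il}=\frac{\nabla f_i(x^{(k)}+\tau d_l)-\nabla f_i(x^{(k)})}{\tau},\qquad\tau=R/\sqrt n.$$

Define $B_id_l$ to be $h_{il}$, except that its component along each earlier $d_{l'}$ is replaced by $d_l^Th_{il'}$.

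These products are exactly those of a symmetric matrix $B_i$. For the analysis, complete $B_i$ on the orthogonal complement of the $d_l$ by the corresponding block of $\nabla^2f_i(x^{(k)})$. In an orthonormal basis extending the $d_l$, each column of the lower triangle of $B_i-\nabla^2f_i(x^{(k)})$ has norm at most $M\tau/2$. The Frobenius norm of this matrix is thus at most $M\tau\sqrt n=MR$. Hence (3.1) holds, and the method behaves exactly as if these matrices had been given in advance.

**Theorem 4.1** (First derivatives only). *Assume (1.4), and let $D=\phi(x^{(0)})-\inf\phi$ be finite. The first derivative method terminates with $\chi(\hat x,\hat\lambda)\le\varepsilon$ and $\phi(\hat x)\le\phi(x^{(0)})+\varepsilon$. It evaluates the functions and gradients at*

$$O\Big(m^{10}\,(D+\varepsilon)\,L^{3/4}\,\varepsilon^{-7/4}\,\log^2(2mL/\varepsilon)\Big) \tag{4.5}$$

*points, where the implied constant is absolute.*

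**Proof.** All model points, including $\hat x$, lie within $\theta\rho=R$ of $x^{(k)}$. At a change of model, $\operatorname{tr}X\le m\rho^2\le R^2$. So Lemma 3.1 applies.

By (4.2), a change of model costs at most $3MR^3\le\delta R/(16\theta^2)=\sigma/16$. Lemma 4.2 and (2.5) then give

$$\phi(x^{(k)})\le\phi(x^{(0)})+\tfrac32\delta-k\sigma/16. \tag{4.6}$$

The number of major iterations is therefore

$$O((D+\varepsilon)/\sigma)=O\big(\kappa\theta^3(D+\varepsilon)L^{1/2}\varepsilon^{-3/2}\big).$$

Each major iteration makes $O(m^2\log(2mL/\varepsilon))$ tests. A test needs products with a basis of $V$, whose dimension is $O(mj)$. The same products give all the numbers $\langle K_i,Y\rangle$ for an improving pair. A further $O(m^2)$ products suffice to calculate $v(0,X)$ and to reduce the rank.

Each product, for all $i$ together, costs at most one evaluation. Multiplying these bounds, and using $\theta=O(m^2)$, gives (4.5). The statements about $\hat x$ follow as in Theorem 3.1. □

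## 5. Nonlinear programming and conclusions

We first consider a sum of maxima

$$\Phi(x)=\sum_{l=1}^P\Phi_l(x),\qquad\Phi_l(x)=\max_{i\in I_l}f_i(x), \tag{5.1}$$

where the sets $I_l$ partition $\{1,\dots,m\}$. The $l_1$ exact penalty function for (1.1) has this form, with $P=1+|E|+|I|$ and $m\le2P$. The linearized reduction of $\Phi$ over the unit ball is the least value of

$$\sum_l\sum_{i\in I_l}\pi_i(\Phi_l-f_i)+\Big\|\sum_i\pi_i\nabla f_i\Big\| \tag{5.2}$$

over all $\pi\ge0$ whose components sum to 1 on each $I_l$.

**Corollary 5.1** ($l_1$ penalty functions). *Assume (1.4), and let $D=\Phi(x^{(0)})-\inf\Phi$ be finite. A point and multipliers for which (5.2) is at most $\varepsilon$ can be found within the bounds of Theorem 3.1, or of Theorem 4.1, with $n$, $L$, $M$, $\varepsilon$ replaced by $n+P$, $3P^2L$, $PM$, $\varepsilon/3$.*

**Proof.** Let $C=L\sqrt P$. For $t\in\mathbb R^P$ and $i\in I_l$ define

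$$F_i(x,t)=Pf_i(x)+C\Big(\sum_{l'}t_{l'}-Pt_l\Big).$$

These functions satisfy (1.4) with the stated constants. Averaging over $l$ shows that $\max_iF_i(x,t)\ge\Phi(x)$, with equality when $t_l=\Phi_l(x)/C$. Start from such a point, and apply either method to $\max_iF_i$ with tolerance $\varepsilon'=\varepsilon/3$.

Let $\hat\lambda$ be the final multiplier, and put $\beta_l=P\sum_{i\in I_l}\hat\lambda_i$. The $t_l$-component of $\sum_i\hat\lambda_i\nabla F_i$ is $C(1-\beta_l)$. Hence

$$\sum_l|1-\beta_l|\le\varepsilon'/L\le\tfrac13.$$

Put $\pi_i=P\hat\lambda_i/\beta_l$ for $i\in I_l$. Then $\sum_i\pi_i\nabla f_i$ differs from $\sum_i\hat\lambda_i\nabla_xF_i$ by at most $\frac12\varepsilon'$. Also $\pi_i\le\frac32P\hat\lambda_i$, and $P(\Phi_l-f_i)\le\max_{i'}F_{i'}-F_i$ for $i\in I_l$. Thus (5.2) is at most $\frac32\varepsilon'+\frac12\varepsilon'\le\varepsilon$. □

Problem (1.1) can also be treated without a penalty parameter, by the target following device of Cartis, Gould and Toint (2014). Let $e(x)$ be the largest of the functions $\pm c_i(x)$, $i\in E$, and $c_i(x)$, $i\in I$.

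**Corollary 5.2** (Fritz John points). *Let $f$ and the $c_i$ satisfy (1.4), and let $f$ vary by at most $D_f$ on the set $\{x:e(x)\le4\varepsilon\}$. Put $D=\max(e(x^{(0)}),0)+D_f$. Within a constant multiple of the bounds of Theorem 3.1, or of Theorem 4.1, with $m=1+2|E|+|I|$, one obtains either*

*(a) an $\varepsilon$-critical point of $e$ at which $e>4\varepsilon$, or*

*(b) a point with $e\le6\varepsilon$, together with multipliers such that $\pi_0\ge0$, $\pi_i\ge0$ for $i\in I$, $\pi_0+\sum_{i\in E\cup I}|\pi_i|=1$, and*

$$\Big\|\pi_0\nabla f+\sum_{i\in E\cup I}\pi_i\nabla c_i\Big\|+\sum_{i\in I}\pi_i\max(-c_i,0)\le2\varepsilon.$$

**Proof.** By (3.5) and (4.6), if a run is interrupted once its objective has fallen by $D'$, then the bounds of the theorems hold with $D'$ in place of $D$.

First apply the method to $e$, until a point with $e\le4\varepsilon$ is found. If the method terminates at a point where $e>4\varepsilon$, then (a) holds.

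Otherwise let $x$ be the point found, set $t=f(x)-5\varepsilon$, and apply the method to $\phi_t=\max(f-t,e)$. Whenever an iterate or a final point has $\phi_t\le4\varepsilon$, reduce $t$ by $\varepsilon$ and restart from that point.

Every run starts with $\phi_t\le5\varepsilon$, so it obeys the bounds with $D'=\varepsilon$. After $l$ restarts, the current point has $e\le4\varepsilon$, and $f$ has fallen by at least $l\varepsilon$. There are therefore at most $1+D_f/\varepsilon$ runs, which gives the stated bound on the work.

The last run ends with $4\varepsilon<\phi_t(\hat x)\le6\varepsilon$ and $\chi(\hat x,\hat\lambda)\le\varepsilon$. The pieces whose values are non-positive thus have total weight less than $\frac14$. For each $i\in E$, one of $\pm c_i$ is such a piece. Replace the two weights on $\pm c_i$ by their difference. The resulting multiplier vector has $l_1$ norm at least $\frac12$, and normalizing it gives (b). □

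These results show that, at the level of worst case exponents, the nonconvex QP-like subproblem can be dispensed with, however degenerate the constraints may be. The Newton-like step plays a different part from the one it has in local theory. It is taken only once, and at any multiplier where the test fails to produce it, the test supplies a pair for the LP instead.

Some limitations should be noted. The measure $\Delta l$ allows a complementarity error of order $\varepsilon$, and the proofs use this allowance to accommodate $X$. No claim is made for measures that require exact complementarity. The constants $L$ and $M$ are taken as known, no attempt has been made to reduce the power of $m$ in (4.5), and the methods have not been tested numerically. It remains open whether the order $\varepsilon^{-7/4}$ can be attained with a constant independent of $m$.
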